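# Limits on Accelerating the Fixed-Point Algorithm for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-point algorithm for independent component analysis (FastICA) converges cubically for symmetric sources and quadratically in general. We ask how much faster an algorithm can be if it evaluates the same expectations, sees the distributions of its projections, and has unlimited memory. We assume sphered data with $n$ sources and no sampling error.

For the kurtosis contrast, with source kurtoses bounded away from zero and infinity, we prove that no algorithm improves on order three during its first $(1-\delta)\sqrt n$ evaluations. The threshold is sharp, including its constant. For identically distributed sources of known law with non-zero even cumulants, $\sqrt n+O(n^{1/4})$ evaluations reach any prescribed accuracy.

For the tanh and Gaussian nonlinearities, evaluated to any finite precision, we construct nearly Gaussian sources for which the same lower bound holds, with order three in a symmetric example and order two in a skewed one. In fixed dimension, by contrast, exact evaluations give local convergence of arbitrarily high order to a non-degenerate symmetric source, provided all moments are finite. This takes one evaluation per step, after a set-up whose cost does not depend on the target accuracy.

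## 1 Introduction

A basic question about an iterative method is whether it makes full use of what it computes. In independent component analysis (ICA), the standard iterative method is the fixed-point algorithm of Hyvärinen [10], which extends the kurtosis-based algorithm of [11]. Given sphered data $\mathbf x\in\mathbb R^n$ and a unit vector $\mathbf w$, it computes

$$\Phi(\mathbf w)=E\{\mathbf x\,g(\mathbf w^T\mathbf x)\}-E\{g'(\mathbf w^T\mathbf x)\}\,\mathbf w \tag{1}$$

and normalizes the result. It was proven in [10] that, with exact expectations, this iteration converges quadratically, and cubically for symmetric sources.

The iteration discards all earlier values of $\Phi$. Elsewhere in numerical analysis such values are very useful, as the secant method and conjugate gradients show. In this paper, we study how far they can improve the rates of [10].

The convergence analyses in [1, 4, 13] concern particular iterations, and the line search of [21] is a particular acceleration. The lower bounds in [2, 15] concern sample size. Lower bounds for arbitrary adaptive algorithms are known for principal component analysis [17], where high accuracy requires of order $n$ matrix–vector products [5], and for a tensor with a spike in noise [22]. The classical theory of maximal order with memory [6, 20] lets an adversary choose among general smooth functions. It does not apply to the kurtosis map, which is known up to a rotation. We know of no published bound on the order of convergence of ICA algorithms with memory.

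The model of computation is defined in Section 2. We then show that, for kurtoses bounded away from zero and infinity, the cubic order cannot be improved during almost $\sqrt n$ evaluations. A worst-case version of this bound holds for the robust nonlinearities at finite precision (Section 3). Two algorithms show what becomes possible later (Section 4). The first matches the threshold $\sqrt n$ for suitable known sources. The second uses the symmetry of a source to attain any local order. Section 5 concludes, and the proofs are in the Appendix.

## 2 Algorithms with Memory

### 2.1 Data model and fixed-point map

We assume $\mathbf x=\mathbf A\mathbf s$, where the $s_i$ are independent, with zero mean and unit variance. Since the data is sphered, $\mathbf A=(\mathbf a_1,\dots,\mathbf a_n)$ is orthogonal. We call $\mathbf z=\mathbf A^T\mathbf w$ the *source coordinates* of $\mathbf w$. The error of a unit vector is

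$$\operatorname{err}(\mathbf w)=\min_{i,\pm}\|\mathbf w\pm\mathbf a_i\|.$$

The nonlinearities proposed in [10] are

$$g_1(u)=\tanh(au),\qquad g_2(u)=u\exp(-au^2/2),\qquad g_3(u)=u^3,$$

with a fixed $a>0$. For $g(u)=u^d$ with $d\in\{2,3\}$, the map (1) acts on source coordinates as the *power map*

$$z_i\mapsto c_iz_i^d. \tag{2}$$

Here $c_i$ is the skewness of $s_i$ if $d=2$, and its kurtosis if $d=3$.

### 2.2 What an algorithm may do

In one *evaluation*, an algorithm submits a unit vector $\mathbf w$ and receives $\Phi(\mathbf w)$. It also receives the joint distribution of the projections of $\mathbf x$ on all vectors submitted or returned so far. Contrast values, optimal step sizes and similar scalar statistics are therefore free.

The algorithm may choose each submitted vector, and its final output $\hat{\mathbf w}$, by any measurable randomized rule. It may know the source distributions, but not $\mathbf A$. Only evaluations are counted, and updating $k$ units counts as $k$ evaluations.

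This class contains the plain and stabilized algorithms of [10], exact line search, momentum, conjugate gradients, quasi-Newton methods, Anderson acceleration and random restarts.

### 2.3 The benchmark

Consider identically distributed sources of non-zero kurtosis. For large $n$, the fixed-point algorithm with $g_3$ and a uniformly random start satisfies

$$\operatorname{err}(\mathbf w_t)\le\sqrt n\,\exp(-c\,3^t/\log n)\quad\text{for all }t \tag{3}$$

with probability at least $0.9$, where $c>0$ is an absolute constant. This elementary estimate is verified in Appendix A.4.

## 3 Lower Bounds

### 3.1 Kurtosis and skewness

Our main result is that the base 3 in (3) cannot be increased.

**Theorem 1** *Fix $\delta\in(0,1)$ and $B\ge1$. There is a constant $C$ such that the following holds for $n\ge C$. Let $g(u)=u^d$ with $d\in\{2,3\}$, and assume $1/B\le|c_i|\le B$ for all $i$. Let $\mathbf A$ be uniformly distributed on the orthogonal group. Then every algorithm making $t\le(1-\delta)\sqrt n$ evaluations satisfies*

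$$\operatorname{err}(\hat{\mathbf w})\ge\exp\{-C\,d^{\,t}(t+\log\log n)\} \tag{4}$$

*with probability at least $1-1/n$.*

The bound holds for every choice of sources satisfying the assumption. They need not be identically distributed, and the $c_i$ may have different signs.

The proof starts from the fact that each source coordinate of the output is a polynomial of degree at most $d^t$ in Gaussian variables. Bounding an order of convergence by a degree is a classical idea [12], but it is not sufficient here. After $O(\log n)$ evaluations the degree exceeds $n$, so a polynomial fitted to the data could vanish at all unwanted coordinates. What prevents this is that the algorithm controls only $(t+1)^2$ coefficients. We show that these are too few to make $n-1$ coordinates abnormally small, however they are chosen.

### 3.2 Robust nonlinearities

For $g_1$ and $g_2$ the map $\Phi$ is not polynomial. We say that evaluations have *precision* $\tau$ if the returned vector may be any vector within $\tau\max_{\mathbf v}\|\Phi(\mathbf v)\|$ of $\Phi(\mathbf w)$. The distributions of the projections are still given exactly.

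**Theorem 2** *Let $g$ be $g_1$ or $g_2$, and let $\delta$, $C$, $n$ be as in Theorem 1 with $B=1$. For every $\tau>0$ there exist identically distributed, bounded, symmetric sources, and evaluations of precision $\tau$, for which the conclusion of Theorem 1 holds with $d=3$. With skewed sources in place of symmetric ones, the same is true with $d=2$. In both cases $E\{s_ig(s_i)-g'(s_i)\}\ne0$.*

The last condition is the one assumed in the convergence proof of [10]. The constant $C$ does not depend on $\tau$, so $\tau$ may be arbitrarily smaller than the right-hand side of (4). The sources do depend on $n$ and $\tau$, and they are nearly Gaussian. In this worst-case sense, both orders established in [10] are optimal during the first $(1-\delta)\sqrt n$ evaluations.

## 4 Algorithms Beyond Cubic Convergence

### 4.1 The threshold for kurtosis

Some restriction $t=O(\sqrt n)$ is needed in Theorem 1, as can be seen from the baby-step giant-step methods of [14, 16]. Write products of source coordinates componentwise, and note that

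$$6\mathbf u^2\mathbf v=(\mathbf u+\mathbf v)^3-(\mathbf u-\mathbf v)^3-2\mathbf v^3. \tag{5}$$

For random $\mathbf z$, put $\mathbf M=\operatorname{diag}(c_iz_i^2)$. By (5), once $\mathbf M^j\mathbf z$ is available, three evaluations apply $\mathbf M^{2j+1}$ to any vector. For an odd $b\approx\sqrt n$, the vectors $\mathbf M^j\mathbf z$ with $j<b$ and $\mathbf M^{bl}\mathbf z$ with $l\le 2n/b$ thus cost $O(\sqrt n)$ evaluations. Their inner products give $\mathbf z^T\mathbf M^j\mathbf z$ for $j\le2n$, and hence the almost surely distinct eigenvalues of $\mathbf M$. Horner's rule in $\mathbf M^b$ then applies a polynomial that vanishes at all eigenvalues but one, in $O(\sqrt n)$ further evaluations.

This argument loses a constant factor. A different construction uses almost all of the $(t+1)^2$ available coefficients and matches Theorem 1.

**Theorem 3** *Let $g=g_3$. Assume that the sources have a common known law whose cumulants of orders $4,6,\dots,2n$ are finite and non-zero. For every $\epsilon>0$ there is an algorithm that, for every $\mathbf A$, attains error at most $\epsilon$ with probability at least $0.9$. It uses at most $K^2+6K$ evaluations, where $K=\lceil n^{1/4}\rceil$.*

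The Laplace, uniform and symmetric binary laws satisfy the assumption for all $n$. Fix any law that does. Let $T(n,\epsilon)$ be the least number of evaluations with $g_3$ that guarantees error at most $\epsilon$ with probability $0.9$ for every $\mathbf A$.

**Corollary 1** *If $n\to\infty$ and $\log\log(1/\epsilon)/\log\log n\to\infty$, then*

$$T(n,\epsilon)=(1+o(1))\min\{\log_3\log(1/\epsilon),\ \sqrt n\}. \tag{6}$$

The first term in the minimum is attained by the original algorithm, which uses no memory.

### 4.2 Arbitrarily high order by reflection

The preceding constructions rely on polynomial identities. For the robust nonlinearities we can use symmetry instead. Let $F(\mathbf w)=\pm\Phi(\mathbf w)/\|\Phi(\mathbf w)\|$, with the sign that makes $\mathbf w^TF(\mathbf w)$ positive, and let $\mathbf H_{\mathbf u}=2\mathbf u\mathbf u^T-\mathbf I$. If $s_1$ is symmetric and $g$ is odd, then $F$ commutes with $\mathbf H_{\mathbf a_1}$. A local model of $F$ at one point therefore also describes $F$ at the mirror image of that point.

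Fix an integer $k\ge2$, a mesh size $h>0$ and a unit vector $\mathbf b$ near $\mathbf a_1$. Use the projection on $\mathbf b^\perp$ as coordinates on the sphere near $\mathbf b$. As a set-up, evaluate $F$ at the points with coordinates $h\alpha$, where $\alpha\in\mathbb Z_{\ge0}^{n-1}$ and $|\alpha|\le k-1$. Let $P$ be the interpolating polynomial of degree $k-1$. The *reflection step* from $\mathbf w$ to $\mathbf w^*$ is

$$\boxed{\ \mathbf q=\mathbf H_{\mathbf w}\mathbf b,\qquad \mathbf w^*=\frac{F(\mathbf q)+P(\mathbf H_{\mathbf w^*}\mathbf q)}{\|F(\mathbf q)+P(\mathbf H_{\mathbf w^*}\mathbf q)\|}\ } \tag{7}$$

The equation for $\mathbf w^*$ is solved by iteration from $\mathbf w$. The only evaluation needed is $F(\mathbf q)$.

**Theorem 4** *Let $g$ be $g_1$, $g_2$ or $g_3$, and let evaluations be exact. Assume that the sources have all moments, that $s_1$ is symmetric, and that $E\{s_1g(s_1)-g'(s_1)\}\neq0$. For every $k\ge2$ there are $r,C'>0$, depending on the model and on $k$, with the following property. If $\mathbf b$ and $\mathbf w$ are within $r$ of $\mathbf a_1$ and $h\le r$, then $\mathbf w^*$ is well defined, lies within $r$ of $\mathbf a_1$, and satisfies*

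$$\|\mathbf w^*-\mathbf a_1\|\le C'(\|\mathbf w-\mathbf a_1\|+h)^k. \tag{8}$$

*With $h=\epsilon\le r$, accuracy $\epsilon$ is reached in $\binom{n+k-2}{k-1}+\log_k\log(1/\epsilon)+O(1)$ evaluations.*

This algorithm does not need the source distributions. In fixed dimension, its cost as $\epsilon\to0$ is a fraction $\log3/\log k$ of that of a cubic iteration.

## 5 Conclusions

The convergence rates of the fixed-point algorithm were compared with those of all algorithms that use the same expectations. For kurtosis, under the assumptions of Theorem 1, the cubic order is optimal for almost $\sqrt n$ evaluations. For the sources of Theorem 3, every accuracy becomes attainable immediately afterwards. For the robust nonlinearities, the lower bound holds in the worst case at every finite precision. In fixed dimension, symmetry allows any local order.

Like the convergence analysis in [10], these results ignore sampling error. The algorithms of Section 4 take differences of nearly equal quantities, and are meant to locate the limits of the lower bounds rather than for practical use. Whether (4) holds for exact evaluations of tanh with a fixed source law remains open.

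## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *J. Machine Learning Research*, 15, 2014.

[2] A. Auddy and M. Yuan. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156.

[3] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields*, 72, 1986.

[4] M. Belkin, L. Rademacher, and J. Voss. Eigenvectors of orthogonally decomposable functions. arXiv:1411.1420.

[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.

[6] R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numerische Mathematik*, 20, 1973.

[7] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

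[8] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *Proc. FOCS*, 2023.

[9] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[10] A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. on Neural Networks*, 10(3), 1999.

[11] A. Hyvärinen and E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation*, 9(7), 1997.

[12] H. T. Kung. A bound on the multiplicative efficiency of iteration. *J. Computer and System Sciences*, 7, 1973.

[13] E. Oja and Z. Yuan. The FastICA algorithm revisited: Convergence analysis. *IEEE Trans. on Neural Networks*, 17(6), 2006.

[14] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Computing*, 2, 1973.

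[15] F. Ricci, L. Bardone, and S. Goldt. Feature learning from non-Gaussian inputs: The case of independent component analysis in high dimensions. arXiv:2503.23896.

[16] V. Shoup. Fast construction of irreducible polynomials over finite fields. *J. Symbolic Computation*, 17, 1994.

[17] M. Simchowitz, A. El Alaoui, and B. Recht. On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548.

[18] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16, 1971.

[19] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. American Mathematical Society*, 133, 1968.

[20] H. Woźniakowski. Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numerical Analysis*, 11, 1974.

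[21] V. Zarzoso and P. Comon. Robust independent component analysis by iterative maximization of the kurtosis contrast with algebraic optimal step size. arXiv:1002.3684.

[22] Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

We prove a slightly more general statement. The returned vector is given by (2), and it may be accompanied by *any* information that is a function of the source coordinates of the vectors submitted so far. We use two published facts.

- **Small values** [7]. There is an absolute constant $C_0\ge1$ with the following property. If $p\neq0$ is a polynomial of degree at most $D$ and $X$ is a standard Gaussian vector, then $\Pr\{|p(X)|\le\alpha\|p\|_2\}\le C_0D\alpha^{1/D}$, where $\|p\|_2^2=E\{p(X)^2\}$.
- **Sign patterns** [19, 9]. A list of $J\ge L$ real polynomials of degree at most $\Delta$ in $L$ variables has at most $(8e\Delta J/L)^L$ sign patterns in $\{-,0,+\}^J$.

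The first lemma is a rotation argument of the kind used for matrix problems in [5, 8]. Let $\mathbf z_1,\dots,\mathbf z_t$ be the source coordinates of the submitted vectors, $\mathbf r_1,\dots,\mathbf r_t$ those of the answers, and $\mathbf z_{t+1}$ those of the output.

**Lemma 1** *If $2t+1\le n$, the run can be coupled with independent standard Gaussian vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{t+1}\in\mathbb R^n$ so that, for $j\le t+1$,*

$$\mathbf z_j\in\operatorname{span}(\boldsymbol\xi_1,\dots,\boldsymbol\xi_j,\mathbf r_1,\dots,\mathbf r_{j-1}). \tag{9}$$

*Proof.* Condition on the random seed of the algorithm, and reveal $\mathbf A$ gradually. Before step $j$, let $V$ be the span of the earlier $\boldsymbol\xi_l$ and $\mathbf r_l$. The induction hypothesis is that $\mathbf A|_V$ has been revealed and that, given everything revealed, $\mathbf A$ is uniform among orthogonal matrices with this restriction.

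What has been revealed determines all that the algorithm has seen, and hence its next vector $\mathbf w_j$. Choose a unit vector $\mathbf u\perp\mathbf AV$ with $\mathbf w_j\in\mathbf AV+\mathbb R\mathbf u$. Then $\mathbf A^T\mathbf u$ is conditionally uniform on the unit sphere of $V^\perp$.

Put $\boldsymbol\xi_j=\chi\mathbf A^T\mathbf u+\boldsymbol\zeta$. Here $\chi$ has the chi distribution with $\dim V^\perp$ degrees of freedom, $\boldsymbol\zeta$ is standard Gaussian in $V$, and both are drawn independently. Conditionally on the past, $\boldsymbol\xi_j$ is standard Gaussian, and (9) holds.

Now reveal $\mathbf A^T\mathbf u$, $\chi$ and $\boldsymbol\zeta$. This determines $\mathbf z_j$ and $\mathbf r_j$. Then reveal $\mathbf A\mathbf r_j$. Conditioning on the image or preimage of an already determined vector preserves uniformity on the remaining subspace, which completes the induction. ∎

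The second lemma uses double sampling in the manner of [18], with a second sample much larger than the first.

**Lemma 2** *Let $X_1,\dots,X_n$ be independent standard Gaussian vectors, and let $0<\eta<1$. Let $f_i(x,\vartheta)$ be polynomials of degree at most $\Delta$ in $\vartheta\in\mathbb R^L$, with $L\le n$. Let $\vartheta$ be random, with arbitrary dependence on the $X_i$, and put $S_i=\{x:f_i(x,\vartheta)\le0\}$. Consider the event that every $S_i$ has Gaussian measure at most $\eta$ and that $X_i\in S_i$ for at least $n-1$ indices. Its probability is at most*

$$2en\,(3\eta)^{n-1}\left(\frac{16e\Delta n}{\eta L}\right)^L. \tag{10}$$

*Proof.* Let $N=\lceil1/\eta\rceil\le2/\eta$. Enlarge each $X_i$ to a group of $N$ points by adding $N-1$ Gaussian vectors independent of everything else. Call a point of group $i$ *marked* if it lies in $S_i$.

On the event in question, the conditional expected number of marked added points is at most $n$. By Markov's inequality, with conditional probability at least $1/2$ there are at most $3n$ marked points in all. The required probability is therefore at most twice the probability that *some* value of $\vartheta$ marks at most $3n$ points, including at least $n-1$ original ones.

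Condition on the $n$ unordered groups. There are at most $(8e\Delta nN/L)^L$ possible markings, and the original points are independent uniform choices from their groups. Fix a marking with $n_i$ marked points in group $i$, where $\sum n_i\le3n$. By the arithmetic–geometric mean inequality, it includes at least $n-1$ original points with probability at most

$$\sum_{j=1}^n\prod_{i\ne j}\frac{n_i}{N}\le n\left(\frac{3n}{(n-1)N}\right)^{n-1}\le en(3\eta)^{n-1}.$$

A union bound gives (10). ∎

We now prove the theorem.

*The output as a polynomial.* Put $m=t+1$ and $D=d^t$, so that $m\le D$. Let $X_i\in\mathbb R^m$ consist of the $i$-th coordinates of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$. Let $\theta$ list the coefficients in (9), chosen of least norm if they are not unique. There are $\sum_{j\le m}(2j-1)=m^2$ of them.

By induction using (2) and (9), the $i$-th coordinate of $\mathbf z_{t+1}$ is $p_{\theta,i}(X_i)$, where

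$$p_{\theta,i}(x)=\sum_l c_i^{\,l}P_{\theta,l}(x).$$

Here $P_{\theta,l}$ does not depend on $i$ and is homogeneous in $x$ of degree $1+(d-1)l\le D$. The degree in $\theta$ starts at 1, and each evaluation multiplies it by at most $d$ and adds 1. It is therefore at most $2D$.

Let $M$ be the largest absolute coefficient of the polynomials $P_{\theta,l}(x)$ at the realized $\theta$. It is positive, since the output is a unit vector. The largest absolute coefficient of each $p_{\theta,i}$ lies between $MB^{-D}$ and $MB^D$. The number of monomials is at most $\binom{D+m}{m}\le4^D$.

*No coordinate is too large.* With probability at least $1-1/(2n)$, all entries of all $X_i$ are at most $R=3\sqrt{\log n}$ in absolute value. Then

$$|p_{\theta,i}(X_i)|\le M(4BR)^D\quad\text{for all }i. \tag{11}$$

*Two coordinates are not too small.* Expand $p_{\theta,i}$ in orthonormal Hermite polynomials. There are at most $4^D$ of these, and their coefficients are bounded by $D^{D/2}$. By the Cauchy–Schwarz inequality, every coefficient of $p_{\theta,i}$ is bounded by $(2D)^D\|p_{\theta,i}\|_2$. Hence $\|p_{\theta,i}\|_2\ge M(2BD)^{-D}$. Set

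$$\eta=(10^4D)^{-2/\delta},\qquad\gamma=M\left(\frac{\eta}{2C_0BD^2}\right)^D.$$

By the small-value inequality, each set $\{x:|p_{\theta,i}(x)|\le\gamma\}$ has Gaussian measure at most $\eta$.

Apply Lemma 2 with $f_i=p_{\theta,i}^2-\gamma^2$, $\vartheta=(\theta,\gamma)$, $\Delta=4D$ and $L=m^2+1$. For large $n$ we have $L\le(1-\delta)(n-1)$. Since $(n/L)^L\le e^n$, the bound (10) is at most

$$2en\,(192e^2D)^n\,\eta^{\delta(n-1)}\le2en\left(\frac{192e^2}{10^4}\right)^n\le\frac1{2n}.$$

Thus, with probability at least $1-1/n$, (11) holds and at least two coordinates of the output exceed $\gamma$ in absolute value.

*Conclusion.* On this event, the ratio of the second largest to the largest absolute coordinate is at least

$$\rho=\left(\frac{\eta}{8C_0B^2RD^2}\right)^D.$$

If the error is below $1/2$, the largest absolute coordinate exceeds $1/2$ and all others are at most the error. In every case, therefore, $\operatorname{err}(\hat{\mathbf w})\ge\rho/2$. Finally, $\log(2/\rho)\le Cd^t(t+\log\log n)$ with $C$ depending only on $\delta$ and $B$. ∎

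### A.2 Proof of Theorem 2

Let $Y$ be bounded, with zero mean, unit variance and cumulants $\kappa_j$. Let each source be $\lambda=N^{-1/2}$ times a sum of $N$ independent copies of $Y$. Write $y=\mathbf z^T\mathbf s$ with $\|\mathbf z\|=1$, and let $\nu$ be standard Gaussian.

We use two standard Taylor expansions (see [3]), valid for smooth $f$ with bounded derivatives:

$$E\{Yf(Y)\}=\sum_{j=1}^3\frac{\kappa_{j+1}}{j!}E\{f^{(j)}(Y)\}+O(\sup|f^{(4)}|),$$

$$E\{f(y)\}=E\{f(\nu)\}+\frac{\lambda\kappa_3}{6}\Big(\sum_lz_l^3\Big)E\{f'''(\nu)\}+O(\lambda^2).$$

The second follows by replacing the summands of $y$ by Gaussian ones, one at a time, and is uniform in $\mathbf z$. Applying the first to each summand of $s_i$, conditionally on all the others, gives

$$\mathbf a_i^T\Phi(\mathbf w)=\frac{\lambda\kappa_3}{2}z_i^2E\{g''(y)\}+\frac{\lambda^2\kappa_4}{6}z_i^3E\{g'''(y)\}+O(\lambda^3).$$

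Put $b_j=E\{g^{(j)}(\nu)\}$. Since $g$ is odd, $b_2=0$. The second expansion now yields, uniformly in $\mathbf z$,

$$\mathbf a_i^T\Phi(\mathbf w)=\lambda^2\left[\frac{\kappa_3^2b_5}{12}\Big(\sum_lz_l^3\Big)z_i^2+\frac{\kappa_4b_3}{6}z_i^3\right]+O(\lambda^3). \tag{12}$$

For both $g_1$ and $g_2$ we have $g'(u)=\int e^{i\omega u}\psi(\omega)\,d\omega$, where $\psi$ is non-negative, non-zero and rapidly decreasing. Hence

$$b_{2j+1}=(-1)^j\int\omega^{2j}e^{-\omega^2/2}\psi(\omega)\,d\omega\ne0.$$

For the symmetric example, take $Y=\pm1$, so that $\kappa_3=0$ and $\kappa_4=-2$. For the skewed example, take a standardized Bernoulli variable with $p(1-p)=1/6$, so that $\kappa_3^2=2$ and $\kappa_4=0$.

In either case the leading term of (12) at $\mathbf w=\mathbf a_i$ is a non-zero constant times $\lambda^2$. The remainder vector has norm $O(\sqrt n\lambda^3)$ everywhere. For large $N$, it follows that $E\{s_ig(s_i)-g'(s_i)\}\ne0$, and that returning the leading term is an evaluation of precision $\tau$.

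The leading term is the power map with $c_i=1$ and $d=3$, respectively $d=2$, multiplied by a scalar function of $\mathbf z$. An algorithm given the power map and this scalar can reproduce it. The scalar and the distributions of the projections are information of the kind allowed in A.1, so the bound proven there applies. ∎

### A.3 Proof of Theorem 3

We describe vectors by their source coordinates and multiply them componentwise. The algorithm can form linear combinations of vectors it holds. By rescaling, it can cube any such vector with one evaluation.

*Reading source coordinates.* Submit a standard Gaussian vector, with source coordinates $\mathbf z$. The cumulant of order $2j$ of its projection is $\kappa_{2j}\sum_iz_i^{2j}$, where $\kappa_{2j}$ is the known source cumulant. These numbers, for $j\le n$, determine the multiset of the $z_i^2$. Relabel the columns of $\mathbf A$ and change their signs so that $0<z_1<\dots<z_n$. This affects neither the cube map nor the even cumulants, and $\mathbf z$ is now known.

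If $\mathbf v$ is submitted later, the joint cumulants of the two projections give $\sum_iz_i^{2j-1}v_i$ for $j\le n$. This Vandermonde system determines $\mathbf v$. The algorithm thus knows the source coordinates of every submitted or returned vector.

*An idealized procedure.* Form $\mathbf u_j=\mathbf z^{3^{j-1}}$ and $\mathbf u_j^3$ for $j=1,\dots,K$. This takes $K$ evaluations, including the first one. Partition $\{2,\dots,n\}$ into fixed, possibly empty sets $I_1,\dots,I_K$ with $|I_l|\le2K^2l-1$. This is possible because these bounds sum to at least $K^4\ge n$.

There are rounds $l=0,\dots,K$. Suppose for now that at the start of round $l$ we hold $K$ new independent standard Gaussian vectors $\boldsymbol\xi_{l,j}$ and know their source coordinates. In round $l$ we compute

$$\mathbf r_{l,j}=\big(\mathbf u_j+\rho_l(\boldsymbol\xi_{l,j}+\mathbf v_{l,j})\big)^3,\qquad j=1,\dots,K. \tag{13}$$

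Here $\rho_l\ne0$, and $\mathbf v_{l,j}$ is a linear combination of the $2Kl$ vectors $\boldsymbol\xi_{l',j'}$ and $\mathbf r_{l',j'}$ with $l'<l$. In round 0 we take $\rho_0=1$ and $\mathbf v_{0,j}=0$.

We claim that for $l\ge1$ the coefficients can almost surely be chosen so that

$$\mathbf p_l=\frac1{3\rho_l}\sum_{j=1}^K(\mathbf r_{l,j}-\mathbf u_j^3)$$

equals 1 at coordinate 1 and vanishes on $I_l$. Moreover, the choice need only depend on the coordinates with indices in $\{1\}\cup I_1\cup\dots\cup I_l$.

To prove the claim by induction, condition on the coordinates of $\mathbf z$ and of the $\boldsymbol\xi$'s with indices in $\{1\}\cup I_1\cup\dots\cup I_{l-1}$. This fixes all earlier coefficients, and the remaining coordinates have a joint density. Each earlier vector is obtained by applying a fixed polynomial, in scalar variables $z$ and $\xi_{l',j'}$, to each coordinate. Consider the $2K^2l$ polynomials

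$$u_j^2\,\xi_{l',j'},\qquad u_j^2\,r_{l',j'}\qquad(l'<l,\ \ 1\le j,j'\le K). \tag{14}$$

They are linearly independent. Indeed, a relation has the form

$$\sum_{l',j'}\big[Q_{l',j'}(z)\,\xi_{l',j'}+\tilde Q_{l',j'}(z)\,r_{l',j'}\big]=0,$$

where $Q$ and $\tilde Q$ are combinations of the distinct monomials $u_j^2$. For the largest $l'$, the variable $\xi_{l',j'}$ occurs only in its own bracket. The coefficient of its cube is $\rho_{l'}^3\tilde Q_{l',j'}$. So $\tilde Q_{l',j'}=0$, and then $Q_{l',j'}=0$. Descending in $l'$ proves independence.

Evaluate the list (14) at the coordinates in $\{1\}\cup I_l$, obtaining a matrix with at most as many rows as columns. The row of coordinate 1 is almost surely non-zero. A list of independent polynomials, evaluated at a point that has a density, lies in a given proper subspace with probability zero. Each further row therefore increases the rank almost surely, and the matrix has full row rank.

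The expression for $\mathbf p_l$ extends polynomially to $\rho_l=0$, where it equals $\sum_j\mathbf u_j^2(\boldsymbol\xi_{l,j}+\mathbf v_{l,j})$. Restricted to $\{1\}\cup I_l$, this is a surjective affine function of the coefficients of the $\mathbf v_{l,j}$. The implicit function theorem gives the required values for all sufficiently small $\rho_l\ne0$. The equations involve only the earlier coefficients and the coordinates in $\{1\}\cup I_l$, so a solution can be chosen as a measurable function of these. This proves the claim.

Finally, put $\mathbf q_1=\mathbf p_1$ and $\mathbf q_l=\mathbf q_{l-1}^2\mathbf p_l$. By (5), each product takes three evaluations. The result is $\mathbf q_K=(1,0,\dots,0)^T$, which represents $\mathbf a_1$.

*Removing the idealization.* Read the vectors $\boldsymbol\xi_{0,j}$ with $K$ separate evaluations. Fix $\sigma>0$. In each round $l<K$, add $\sigma\boldsymbol\xi_{l+1,j}$ to the vector being cubed in (13). The algorithm knows the source coordinates of that vector before the addition, and reads those of the submitted sum. It thus obtains the source coordinates of $\boldsymbol\xi_{l+1,j}$ exactly, with no extra evaluation.

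Consequently, at the start of each round it can compute the coefficients of the *idealized* procedure. It applies these coefficients to the vectors it actually holds. For fixed $\mathbf z$ and $\boldsymbol\xi$'s, the final vector is a polynomial in $\sigma$ whose value at zero is $\mathbf a_1$. After normalization, its error tends to zero almost surely as $\sigma\to0$. The law of this error does not depend on $\mathbf A$. A sufficiently small deterministic $\sigma$ therefore gives error at most $\epsilon$ with probability at least $0.9$.

The number of evaluations is at most $K+K+K(K+1)+3K=K^2+6K$. ∎

### A.4 Proof of (3) and Corollary 1

Let the start be proportional to a standard Gaussian vector with source coordinates $\boldsymbol\xi$. After $t$ steps, the source coordinates are proportional to $\boldsymbol\xi^{3^t}$. The Gaussian tail bound $\Pr\{\nu>u\}\ge u\varphi(u)/(1+u^2)$, where $\varphi$ is the density, gives

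$$\Pr\{u<|\nu|\le(1+\alpha)u\}\le\alpha(1+u^2)\Pr\{|\nu|>u\}.$$

Apply this to $\xi_i$ with $u=\max_{j\ne i}|\xi_j|$, on the event $u\le3\sqrt{\log n}$, and sum over $i$. The two largest absolute coordinates have ratio at most $1+\alpha$ with probability at most $\alpha(1+9\log n)+o(1)$. Otherwise the error is at most $\sqrt n(1+\alpha)^{-3^t}$. Taking $\alpha=1/(200\log n)$ proves (3).

Put $\ell=\log_3\log(1/\epsilon)$. By (3) and Theorem 3,

$$T(n,\epsilon)\le\min\{\ell+O(\log\log n),\ \sqrt n+O(n^{1/4})\}.$$

Conversely, fix $\delta\in(0,1)$ and let $t\le(1-\delta)\min\{\ell,\sqrt n\}$. For large $n$,

$$C3^t(t+\log\log n)\le2C\ell\,3^{(1-\delta)\ell}<3^\ell=\log(1/\epsilon).$$

By Theorem 1, the error then exceeds $\epsilon$ with probability at least $1-1/n$ for uniformly random $\mathbf A$, and hence for some fixed $\mathbf A$. This proves (6). ∎

### A.5 Proof of Theorem 4

Write $\mathbf a=\mathbf a_1$. Constants may depend on the model and on $k$, but not on $\mathbf b$, $\mathbf w$, $h$ or $r$.

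*Properties of $F$.* The moment assumption makes $\Phi$ smooth, and $\Phi(\mathbf a)$ is a non-zero multiple of $\mathbf a$. So $F$ is smooth near $\mathbf a$, with $F(\mathbf a)=\mathbf a$. For $\mathbf v\perp\mathbf a$, independence gives

$$D\Phi(\mathbf a)\mathbf v=E\{\mathbf x(\mathbf v^T\mathbf x)g'(s_1)\}-E\{g'(s_1)\}\mathbf v-E\{(\mathbf v^T\mathbf x)g''(s_1)\}\mathbf a=0.$$

Thus $DF(\mathbf a)=0$ on the sphere.

Since $s_1$ is symmetric, $-\mathbf H_{\mathbf a}\mathbf x$ has the same law as $\mathbf x$. Since $g$ is odd, it follows that $F(\mathbf H_{\mathbf a}\mathbf q)=\mathbf H_{\mathbf a}F(\mathbf q)$. For $\mathbf q$ near $\mathbf a$, therefore,

$$F(\mathbf q)+F(\mathbf H_{\mathbf a}\mathbf q)=2\big(\mathbf a^TF(\mathbf q)\big)\,\mathbf a, \tag{15}$$

and the scalar factor is close to 2.

*The interpolation error.* Interpolation reproduces the Taylor polynomial of degree $k-1$ of $F$ at $\mathbf b$, and the Taylor remainder is $O(h^k)$ at the nodes. The Lagrange basis consists of fixed polynomials of degree $k-1$ in the coordinates divided by $h$. Hence, near $\mathbf a$,

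$$\|P(\mathbf v)-F(\mathbf v)\|=O\big((\|\mathbf v-\mathbf b\|+h)^k\big),\qquad\|DP(\mathbf v)-DF(\mathbf v)\|=O\big((\|\mathbf v-\mathbf b\|+h)^{k-1}\big). \tag{16}$$

*The step is well defined.* Let $U$ be the closed spherical cap of points within $r$ of $\mathbf a$. For unit vectors, $\|\mathbf H_{\mathbf u}-\mathbf H_{\mathbf u'}\|\le2\|\mathbf u-\mathbf u'\|$. So $\mathbf q$ is within $3r$ of $\mathbf a$, and $\mathbf H_{\mathbf u}\mathbf q$ is within $5r$ of $\mathbf a$ for every $\mathbf u\in U$. On this larger cap, $F$ and $P$ equal $\mathbf a+O(r^2)$, and $DP=O(r)$.

Let $\Gamma(\mathbf u)$ be the normalization of $F(\mathbf q)+P(\mathbf H_{\mathbf u}\mathbf q)$. For small $r$, the map $\Gamma$ sends $U$ into itself with Lipschitz constant at most $1/2$. Its iteration from $\mathbf w$ converges to its unique fixed point $\mathbf w^*\in U$, and

$$\|\mathbf w^*-\mathbf a\|\le2\|\Gamma(\mathbf a)-\mathbf a\|.$$

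*The error after the step.* Since $\mathbf H_{\mathbf w}\mathbf q=\mathbf b$, we have $\|\mathbf H_{\mathbf a}\mathbf q-\mathbf b\|\le2\|\mathbf w-\mathbf a\|$. By (15) and (16),

$$\|\Gamma(\mathbf a)-\mathbf a\|=O\big(\|P(\mathbf H_{\mathbf a}\mathbf q)-F(\mathbf H_{\mathbf a}\mathbf q)\|\big)=O\big((\|\mathbf w-\mathbf a\|+h)^k\big).$$

This is (8).

Finally, decrease $r$ so that $C'2^kr^{k-1}\le1/2$, and take $h=\epsilon$. As long as the error $e_j$ after $j$ steps exceeds $\epsilon$, we have $e_{j+1}\le C'2^ke_j^k$. Thus $\log_k\log(1/\epsilon)+O(1)$ steps suffice. The set-up uses $\binom{n+k-2}{k-1}$ evaluations. ∎
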